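# On the NP-Hardness Threshold of Min-Sum Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-minsum problem asks to split a finite metric space into $k$ clusters so that the total distance between points sharing a cluster is as small as possible. Cohen-Addad, Karthik C. S. and Lee (SODA '21) proved that approximating it within $1.415$ is NP-hard under randomized reductions. We raise this factor to the limit of the instances on which it was proved.

- For every $\varepsilon>0$, approximating $k$-minsum within $3/2-\varepsilon$ is NP-hard under deterministic reductions. This holds in $O(\log n)$-dimensional $\ell_\infty$-space, with all distances equal to $1$ or $2$, and with arbitrarily large constant average cluster size.
- If all distances lie in $[1,2]$ and the average cluster size exceeds a constant depending on $\varepsilon$, then a $(3/2+\varepsilon)$-approximation can be found in randomized quasi-polynomial time. The running time is polynomial on the bounded-degree instances that both hardness proofs produce.

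## 1 Introduction

Many clustering objectives measure a cluster against a center. The $k$-minsum objective, introduced by Sahni and Gonzalez [SG76], has no centers: a cluster pays for the distance between every two of its points. A good solution must therefore keep its clusters both tight and balanced.

The problem has approximation schemes for fixed $k$ [FKKR03, KLRSZ26]. When $k$ is part of the input, the best published polynomial-time ratio for general metrics is $O(\log n)$ [BFSS19], improving on [BCR01]. Guruswami and Indyk [GI03] showed that the problem is APX-hard. Cohen-Addad, Karthik C. S. and Lee [CKL21] obtained the explicit factor $1.415$, under randomized reductions, and this is still the factor recorded in the recent account of the problem in [KLRSZ26].

The instances of [CKL21] use only the distances $1$ and $2$. On such instances every balanced partition is a $2$-approximation, which leaves the following question.

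> *What is the largest factor to which $k$-minsum is NP-hard to approximate when all distances are $1$ or $2$?*

**Technical Barriers.** The reduction of [CKL21] starts from Max $k$-Coverage and places two elements at distance $1$ when some set contains both. One cluster can profit from many sets, and these sets may overlap inside it. To control the overlaps, [CKL21] pass to a random lift of large girth. They then bound the cost of a cluster through its largest intersection with a single set. In this way the soundness of Max $k$-Coverage is applied to only $k$ sets, and says nothing about the other sets that the clusters use.

An algorithm faces the opposite difficulty. Rounding a fractional clustering in the usual way breaks it into many more than $k$ pieces. These must be assembled into $k$ clusters of the right sizes without cutting them too much.

### 1.1 Our Results

We show that the answer is $3/2$ once the clusters are large on average. Our results concern $k$-minsum only. We do not improve the factors $2$ and $4$ that [CKL21] prove for continuous $k$-median and $k$-means.

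| | NP-hardness factor | Reduction | Ratio for distances in $[1,2]$ |
|---|---|---|---|
| Previous | $1.415$ [CKL21] | randomized | $2$ (balanced partition) |
| This paper | $\mathbf{3/2-\varepsilon}$ | deterministic | $\mathbf{3/2+\varepsilon}$ |

*Table 1: Results for $k$-minsum. The new algorithm takes quasi-polynomial time and assumes that $n/k$ is at least a large constant.*

#### 1.1.1 Inapproximability of $k$-minsum

**Theorem 1.1** (Informal statement of Theorem 4.1). *For every $\varepsilon>0$, it is NP-hard to approximate $k$-minsum within $3/2-\varepsilon$ on $n$ points in $O(\log n)$-dimensional $\ell_\infty$-space.*

We keep the passage from set systems to metrics used in [CKL21], and change both the set system and the analysis. Call a subset of one of the sets a *piece*. We show that almost all pairs at distance $1$ in a cluster lie inside disjoint pieces. We then apply the coverage bound to all pieces of all clusters at once.

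Suppose that the sets have size $r$. At best, the $(\alpha k)$-th largest piece has size about $re^{-\alpha}$. The pieces thus contain a fraction $\int_0^\infty e^{-2\alpha}\,d\alpha=1/2$ of the pairs that a balanced clustering pays for. The other half are at distance $2$, which gives $3/2$.

This argument does not need large girth. It suffices that pairwise intersections are tiny compared with the set size, while the number of sets through an element stays fixed. Theorem 3.1 achieves this with an explicit product construction, which removes the randomness from the reduction.

#### 1.1.2 A Matching Algorithm

**Theorem 1.2.** *For every $\varepsilon>0$ there are $\delta>0$ and a randomized algorithm with the following guarantee. Given $n$ points with pairwise distances in $[1,2]$ and an integer $k\le\delta n$, it runs in time $n^{O_\varepsilon(\log n)}$ and returns a $(3/2+\varepsilon)$-approximation to $k$-minsum with probability at least $2/3$. If all distances are $1$ or $2$ and each point has at most $\Delta$ others at distance $1$, the running time is $n^{O_{\varepsilon,\Delta}(1)}$.*

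Unless NP has randomized quasi-polynomial time algorithms, an NP-hardness factor above $3/2$ therefore requires a wider range of distances or clusters of bounded average size. The theorem does not rule out larger factors under stronger hypotheses, proved through superpolynomial reductions.

The algorithm describes clusters by small samples, in the spirit of [AKK99, LMM03], and rounds a linear program by the method of Kleinberg and Tardos [KT02]. The new steps are a bound on the number of points that end up in small pieces, and a packing lemma that turns this bound into clusters.

### 1.2 Organization of the Paper

Section 2 collects definitions and tools. Section 3 proves hardness of Max $k$-Coverage for set systems with small intersections. Theorem 1.1 is proved in Section 4 and Theorem 1.2 in Section 5.

## 2 Preliminaries

**Notations.** We write $[m]=\{1,\dots,m\}$ and $x_+=\max(x,0)$. In the *$\{1,2\}$-metric* of a graph, adjacent vertices are at distance $1$ and all other distinct vertices are at distance $2$.

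**Clustering Objective.** For a set $X$ of points, let $\operatorname{cost}(X)=\sum_{u,v\in X}\operatorname{dist}(u,v)$, where the sum is over ordered pairs. The cost of a partition into $k$ clusters is the sum of the costs of its clusters, and $\mathsf{OPT}$ is the least such cost. Allowing empty clusters does not change $\mathsf{OPT}$, since splitting a cluster never increases the cost.

**Label Cover.** An instance consists of a bipartite graph $(A,B,E)$, alphabets $\Sigma_A,\Sigma_B$, and a map $\pi_{ab}:\Sigma_A\to\Sigma_B$ for each edge $ab$. A labeling satisfies $ab$ if $\pi_{ab}$ sends the label of $a$ to the label of $b$. We write $N(b)$ for the set of neighbors of $b$.

**Theorem 2.1** ([AS98, ALM+98, Raz98]; see [Fei98] for regularity). *For every $\eta>0$ there are alphabets $\Sigma_A,\Sigma_B$ and integers $D_A,D_B$ such that the following is NP-hard. Given an instance in which all vertices of $A$ have degree $D_A$ and all vertices of $B$ have degree $D_B$, decide whether some labeling satisfies all edges or every labeling satisfies at most an $\eta$ fraction of them.*

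**Embedding.** The next lemma is due to Guruswami and Indyk [GI03]. We give a proof to make clear that no randomness is needed.

**Lemma 2.2.** *The $\{1,2\}$-metric of an $n$-vertex graph of maximum degree $\Delta$ embeds isometrically into $\ell_\infty$ of dimension $O(\Delta^4\log n)$, in deterministic polynomial time.*

*Proof.* Greedily color the vertices with $\Delta^2+1$ colors so that vertices joined by a path of length at most two get different colors. For a set $I$ of one or two colors, let $V_I$ be the set of vertices with a color in $I$. Every component of the graph induced on $V_I$ is a vertex or an edge. Give these components distinct labels in $\{0,2\}^{\lceil\log_2 n\rceil}$. Create one block of coordinates for each $I$. In this block, a vertex of $V_I$ gets the label of its component and every other vertex gets the all-ones vector.

Adjacent vertices $u,v$ differ by at most $1$ in every coordinate, and by exactly $1$ in the block of the single color of $u$. Distinct nonadjacent vertices differ by $2$ in some coordinate of the block of their colors, and never by more. ∎

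**Probabilistic Tools.** We use two standard results.

- *Dependent rounding* [Sri01]. Given $p\in[0,1]^n$ with integer sum $m$, one can sample in polynomial time a set $S$ of size exactly $m$ such that $\Pr[v\in S]=p_v$ for all $v$, and $\Pr[u,v\in S]\le p_up_v$ for all $u\ne v$.
- *Bounded differences* [McD89]. Suppose that changing one of $T$ independent random variables changes a function $F$ of them by at most $c$. Then $\Pr[|F-\mathbb EF|\ge a]\le2\exp(-2a^2/(Tc^2))$.

## 3 Hardness of Max $k$-Coverage with Small Intersections

The order of quantifiers in the next theorem matters: the intersections can be made as small as we wish after $d$ has been fixed.

**Theorem 3.1.** *For every $\varepsilon\in(0,1)$ there is an integer $d$ such that the following holds for every integer $q\ge2$. Consider families $\mathcal S$ of subsets of a universe $U$, with integers $k,r$ satisfying $|U|=kr$ and $q\le r\le O_{\varepsilon,q}(1)$, in which*

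1. *every set has exactly $r$ elements;*
2. *every element lies in at most $d$ sets;*
3. *any two sets share at most $r/q$ elements.*

*It is NP-hard to tell apart the following cases.*

- ***Completeness:** Some $k$ sets partition $U$.*
- ***Soundness:** For every $j\ge0$, any collection of at most $j$ sets covers at most a $1-e^{-j/k}+\varepsilon$ fraction of $U$.*

*Proof.* We first build an indexed family with all the required properties except the third. This step is Feige's construction [Fei98], analyzed through agreement as in [Mos15]. Soundness for budgets other than $k$ goes back to [GK99]. The second step is an explicit substitute for the random lift of [CKL21].

**Construction.** Set
$$t=\lceil3/\varepsilon\rceil,\qquad \Lambda=\lceil t\ln(3/\varepsilon)\rceil,\qquad \eta=\frac{\varepsilon}{3t^2\Lambda^2},$$
and take an instance from Theorem 2.1. The universe $U_0$ consists of all tuples $(b,a_1,\dots,a_t,x)$ with $b\in B$, $a_1,\dots,a_t\in N(b)$ and $x:\Sigma_B\to[t]$. For $a\in A$ and $\sigma\in\Sigma_A$, let
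$$S_{a,\sigma}=\big\{(b,a_1,\dots,a_t,x)\ :\ a\in N(b)\text{ and }a_{x(\pi_{ab}(\sigma))}=a\big\}.$$
Each set has size $r_0=D_AD_B^{t-1}t^{|\Sigma_B|}$. Since $|A|D_A=|B|D_B$, we have $|U_0|=k_0r_0$ for $k_0=|A|$. Each element lies in at most $d=t|\Sigma_A|$ sets.

**Completeness.** Suppose that labels $\sigma(a)$ and $\tau(b)$ satisfy all edges. The element $(b,a_1,\dots,a_t,x)$ lies in $S_{a,\sigma(a)}$ exactly when $a=a_{x(\tau(b))}$. Hence these $k_0$ sets partition $U_0$.

**Soundness.** Take any $\alpha k_0$ sets, and let $L(a)$ be the list of labels $\sigma$ for which $S_{a,\sigma}$ is taken. For a uniformly random element, put
$$M_i=\pi_{a_ib}(L(a_i)),\qquad Z=\sum_{i=1}^t|L(a_i)|.$$
Each $a_i$ is uniform in $A$, so $\mathbb EZ=t\alpha$. The element is uncovered exactly when $x(\tau)\ne i$ for all $i$ and all $\tau\in M_i$.

Call $(b,a_1,\dots,a_t)$ *bad* if all its lists have size at most $\Lambda$ and two of the sets $M_i$ intersect. Under any labeling of $A$, two independent random neighbors of a random $b$ project to the same label with probability at most $\eta$. Indeed, this probability is at most the fraction of edges satisfied by giving each $b$ its most frequent projection. Now label each $a$ by a random member of $L(a)$, or arbitrarily if the list is empty. If $L(a_i)$ and $L(a_{i'})$ have size at most $\Lambda$ and $M_i\cap M_{i'}\neq\emptyset$, the two projections agree with probability at least $\Lambda^{-2}$. A union bound over $i<i'$ gives
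$$\Pr[\text{bad}]\le t^2\Lambda^2\eta=\varepsilon/3.$$

If the $M_i$ are pairwise disjoint, the element is uncovered with probability at least $(1-1/t)^Z$ over the choice of $x$. If some list has size above $\Lambda$, then $(1-1/t)^Z\le\varepsilon/3$. So in every case
$$\Pr_x[\text{uncovered}]\ge(1-1/t)^Z-\varepsilon/3-\mathbf 1[\text{bad}].$$
By Jensen's inequality and $\alpha e^{-\alpha}\le1/e$,
$$\mathbb E(1-1/t)^Z\ge(1-1/t)^{t\alpha}\ge e^{-\alpha t/(t-1)}\ge e^{-\alpha}\Big(1-\frac{\alpha}{t-1}\Big)\ge e^{-\alpha}-\frac1t.$$
Thus the chosen sets cover at most a $1-e^{-\alpha}+\varepsilon$ fraction of $U_0$.

**Intersection control.** For each $u\in U_0$, number the sets $S$ containing $u$ by distinct indices $\iota_u(S)\in[d]$. Let $U=U_0\times[q]^d$, and replace each set $S$ by the $q$ copies
$$S^c=\{(u,z)\ :\ u\in S,\ z_{\iota_u(S)}=c\},\qquad c\in[q].$$
Put $k=qk_0$ and $r=r_0q^{d-1}\ge q$. Properties 1 and 2 are immediate. Copies of the same set are disjoint, and copies of different sets share at most $r_0q^{d-2}=r/q$ elements. If $k_0$ sets partition $U_0$, then their $k$ copies partition $U$.

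For soundness, take $j$ copies and let $p_S$ be the fraction of the copies of $S$ that are taken. The coordinates of a uniform $z$ are independent, so the covered fraction of $U$ is
$$\mathbb E_{u\in U_0}\Big[1-\prod_{S\ni u}(1-p_S)\Big].$$
This equals the expected fraction of $U_0$ covered by a random family $J$ that contains each $S$ independently with probability $p_S$. Since $\mathbb E|J|=j/q$, concavity bounds it by
$$\mathbb E\big[1-e^{-|J|/k_0}\big]+\varepsilon\le1-e^{-j/k}+\varepsilon.\qquad∎$$

## 4 Inapproximability of $k$-minsum

**Theorem 4.1.** *Fix $\varepsilon\in(0,1)$ and an integer $r^*$. Given $n$ points in $O(\log n)$-dimensional $\ell_\infty$-space and an integer $k$ with $r=n/k\ge r^*$, it is NP-hard to tell apart the following cases.*

- ***Completeness:** $\mathsf{OPT}\le nr$.*
- ***Soundness:** $\mathsf{OPT}\ge(3/2-5\varepsilon)\,nr$.*

*Moreover, the points form the $\{1,2\}$-metric of a graph of constant maximum degree.*

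*Proof.* **Construction.** Let $d$ be given by Theorem 3.1, and let $H=d^2(d+2)/\varepsilon$. Apply that theorem with an integer $q\ge\max(r^*,2dH/\varepsilon)$. Join two elements of $U$ by an edge if some set contains both. The instance is the $\{1,2\}$-metric of this graph, with the same $k$. The degree is at most $dr$, so Lemma 2.2 provides the embedding.

**Completeness.** A partition of $U$ into $k$ sets of $\mathcal S$ has cost $kr(r-1)\le nr$.

**Soundness.** Recall that a piece is a subset of a set of $\mathcal S$. The first claim reduces the cost of a cluster to a count over disjoint pieces.

**Claim 4.2.** *Every $X\subseteq U$ contains a family $\mathcal Y(X)$ of disjoint pieces such that*
$$\operatorname{cost}(X)\ge(4-3\varepsilon)r|X|-2r^2-\sum_{Y\in\mathcal Y(X)}|Y|^2.$$

*Proof.* Let $x=|X|$ and $W=\sum_{S\in\mathcal S}|X\cap S|^2$. At most $W$ ordered pairs in $X$ are at distance $1$. Since $r\ge q\ge2/\varepsilon$,
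$$\operatorname{cost}(X)\ge2x(x-1)-W\ge(4-\varepsilon)rx-2r^2+2(x-r)^2-W.\tag{1}$$
Property 2 gives
$$\sum_{S\in\mathcal S}|X\cap S|\le dx.\tag{2}$$

If $x\ge(d+2)r$, then $W\le drx\le x(x-2r)\le2(x-r)^2$. In this case (1) proves the claim with the empty family.

Suppose now that $x<(d+2)r$. Call $S$ *heavy* if $|X\cap S|\ge\varepsilon r/d$. By (2), there are at most $H$ heavy sets, and the other sets contribute at most $\varepsilon rx$ to $W$. For a heavy $S$, let $Y_S$ consist of the points of $X\cap S$ that lie in no other heavy set. These pieces are disjoint. Property 3 gives $|Y_S|\ge|X\cap S|-Hr/q$. Using (2) again,
$$\sum_{S\text{ heavy}}\big(|X\cap S|^2-|Y_S|^2\big)\le\frac{2Hr}{q}\sum_{S\text{ heavy}}|X\cap S|\le\frac{2dH}{q}\,rx\le\varepsilon rx.$$
Hence $W\le\sum_S|Y_S|^2+2\varepsilon rx$, and the claim follows from (1). ∎

The second claim uses the soundness of Theorem 3.1 at every budget.

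**Claim 4.3.** *Any disjoint pieces $Y_1,\dots,Y_m$ satisfy $\sum_i|Y_i|^2\le(1/2+2\varepsilon)\,nr$.*

*Proof.* Let $y_i=|Y_i|/r\in[0,1]$. Fix $\theta\in(0,1]$, and let $\alpha k$ be the number of indices with $y_i>\theta$. The corresponding pieces are disjoint and are covered by at most $\alpha k$ sets. Therefore
$$\sum_i(y_i-\theta)_+\le k\big(1-e^{-\alpha}+\varepsilon-\theta\alpha\big)\le k\big(1-\theta+\theta\ln\theta+\varepsilon\big),$$
because the middle expression is largest at $\alpha=\ln(1/\theta)$. For $y\in[0,1]$ we have $y^2=2\int_0^1(y-\theta)_+\,d\theta$. Also $\int_0^1(1-\theta+\theta\ln\theta)\,d\theta=1/4$. It follows that $\sum_iy_i^2\le k(1/2+2\varepsilon)$, and we multiply by $r^2$. ∎

Let $X_1,\dots,X_k$ be any partition of $U$. The pieces in $\mathcal Y(X_1),\dots,\mathcal Y(X_k)$ are all disjoint. Summing Claim 4.2 over the clusters, applying Claim 4.3 and using $kr^2=nr$, we obtain
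$$\sum_{i=1}^k\operatorname{cost}(X_i)\ge(4-3\varepsilon)nr-2nr-\Big(\frac12+2\varepsilon\Big)nr=\Big(\frac32-5\varepsilon\Big)nr.\qquad∎$$

## 5 Approximability

This section proves Theorem 1.2. Fix a small rational $\gamma\in(0,1/10]$, which will serve as $\delta$. Throughout, all distances between distinct points lie in $[1,2]$, and $s=n/k\ge1/\gamma$. The constants hidden in $O(\cdot)$ are absolute.

By Cauchy–Schwarz,
$$\mathsf{OPT}\ge n(s-1)\ge ns/2.\tag{3}$$
Metric $k$-minsum has a polynomial-time approximation scheme for every fixed $k$ [FKKR03]. We may therefore assume that $k$ exceeds any given function of $\gamma$.

Define the *excess* of a set by $\operatorname{ex}(X)=\sum_{u\ne v\in X}(\operatorname{dist}(u,v)-1)$. Its terms are nonnegative, and
$$\operatorname{cost}(X)=|X|^2-|X|+\operatorname{ex}(X).\tag{4}$$

**Fact 5.1.** *Suppose that at most $(1+\xi)k$ disjoint clusters cover all but $\xi n$ points. Then they can be turned into a partition into $k$ clusters at additional cost at most $8\xi ns$.*

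*Proof.* Add empty clusters, or dissolve the smallest ones, until there are exactly $k$. This releases at most $\xi n$ points. Insert the unassigned points one at a time into a currently smallest cluster. That cluster has at most $s$ points, so each insertion costs at most $4s$. ∎

We begin by computing a fractional clustering.

**Lemma 5.2.** *In time $n^{O(\gamma^{-2}\log n)}$ one can construct, and sample from, a distribution $\mathcal D$ over sets $S$ with $1\le|S|\le3s$ such that*
$$\Pr[v\in S]=1/k\ \text{ for every point }v,\qquad k\,\mathbb E\operatorname{cost}(S)\le\mathsf{OPT}+2\gamma ns.$$
*The distribution of $|S|$ is computed explicitly.*

*Proof.* Take an optimal partition with no empty cluster. Moving a point from a cluster $X$ to a different, smallest cluster saves at least $2(|X|-1)$ and costs at most $4s$. Hence every cluster has at most $2s+1\le3s$ points.

A *guess* $g$ consists of an integer $m_g\in[1,3s]$ and a sequence $c_1,\dots,c_N$ of $N=\lceil18\gamma^{-2}\ln(4n)\rceil$ points. Put
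$$f_g(u)=\frac{m_g}{N}\sum_{i=1}^N\operatorname{dist}(u,c_i)+\gamma s.$$
For an optimal cluster $X$, take $m_g=|X|$ and draw the $c_i$ independently and uniformly from $X$. By the bounded differences inequality, each point $u$ violates
$$\sum_{v\in X}\operatorname{dist}(u,v)\le f_g(u)\le\sum_{v\in X}\operatorname{dist}(u,v)+2\gamma s\tag{5}$$
with probability at most $2e^{-N\gamma^2/18}\le1/(2n)$. So some guess satisfies (5) for all $u$.

Solve the linear program that minimizes $\sum_{g,u}f_g(u)z_{g,u}$ subject to
$$\begin{gathered}0\le z_{g,v}\le y_g,\qquad\sum_gy_g=k,\qquad\sum_gz_{g,v}=1,\\ \sum_vz_{g,v}=m_gy_g,\qquad\sum_v\operatorname{dist}(u,v)z_{g,v}\le f_g(u)y_g,\end{gathered}$$
for all values of the free indices. Let each optimal cluster $X$ add $1$ to $y_g$ and to $z_{g,v}$ for $v\in X$, where $g$ satisfies (5) for $X$. This gives a feasible solution of value at most $\mathsf{OPT}+2\gamma ns$.

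To sample $S$, choose $g$ with probability $y_g/k$ and apply dependent rounding to $p_v=z_{g,v}/y_g$. Then $|S|=m_g$, each point is included with overall probability $1/k$, and
$$\mathbb E[\operatorname{cost}(S)\mid g]\le\sum_{u,v}\operatorname{dist}(u,v)p_up_v\le\sum_uf_g(u)p_u.$$
Averaging over $g$ finishes the proof. ∎

Let $h=\lceil\gamma s\rceil\le2\gamma s$ and $L=\lceil3/\gamma\rceil$. The *class* of a set $S$ is $\lceil|S|/h\rceil\in[L]$. Put $K_\ell=k\Pr[S\text{ has class }\ell]$, so that $\sum_\ell K_\ell=k$.

Draw $T=\lceil k\ln(1/\gamma)\rceil$ independent sets $S_1,\dots,S_T$ from $\mathcal D$. Let $U_i$ be the set of points outside $S_1\cup\dots\cup S_{i-1}$. In this section the *pieces* are the disjoint sets $Y_i=S_i\cap U_i$, and $Y_i$ inherits the class of $S_i$.

**Lemma 5.3.** *With probability at least $2/3$, all of the following hold.*

*(a) At most $2\gamma n$ points lie in no piece.*

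*(b) $\sum_i\operatorname{ex}(Y_i)\le k\,\mathbb E\operatorname{ex}(S)+\gamma ns$.*

*(c) For all $j,\ell\in[L]$, the pieces of class $\ell$ and size at most $(j+1)h$ have total size at most $K_\ell(j+2)h+\gamma n/L$.*

*Proof.* **Expectations.** A point lies in $U_i$ with probability $(1-1/k)^{i-1}$. Hence the expected number of points in no piece is at most $\gamma n$. As $S_i$ is independent of $U_i$, two points $u,v$ share a piece with probability at most
$$\sum_i(1-1/k)^{i-1}\Pr[u,v\in S]\le k\Pr[u,v\in S].$$
Thus $\mathbb E\sum_i\operatorname{ex}(Y_i)\le k\,\mathbb E\operatorname{ex}(S)$.

For (c), draw $S\sim\mathcal D$ independently of $S_1,\dots,S_T$. Let $I$ indicate that $S$ has class $\ell$, and let $w_i=|S\cap U_i|$. The pairs $(S_i,U_i)$ and $(S,U_i)$ have the same distribution, and $\mathbb E[w_i-w_{i+1}\mid S,U_i]=w_i/k$. For any $\tau\ge0$, the expected total size of the pieces of class $\ell$ and size at most $\tau$ is therefore
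$$\mathbb E\Big[I\sum_{i=1}^Tw_i\mathbf 1[w_i\le\tau]\Big]=k\,\mathbb E\Big[I\sum_{i=1}^T(w_i-w_{i+1})\mathbf 1[w_i\le\tau]\Big]\le K_\ell\tau.\tag{6}$$
The last sum telescopes to at most $\tau$ because the $w_i$ are nonincreasing.

**Concentration.** Let $\psi(y)=y$ for $y\le(j+1)h$ and $\psi(y)=0$ for $y\ge(j+2)h$, with linear interpolation in between. Let $F_{j,\ell}$ be the sum of $\psi(|Y_i|)$ over the pieces of class $\ell$. It bounds the quantity in (c) from above, and $\mathbb EF_{j,\ell}\le K_\ell(j+2)h$ by (6).

Replacing $S_i$ by another set $S_i'$ reassigns only points of $S_i\cup S_i'$, of which there are at most $6s$. Every piece has at most $3s$ points, and $\psi$ is $(L+1)$-Lipschitz. So the count in (a), the sum in (b) and $F_{j,\ell}$ change by $O(s)$, $O(s^2)$ and $O(Ls)$ respectively. The permitted deviations are $\gamma ks$, $\gamma ks^2$ and $\gamma ks/L$. By the bounded differences inequality, each of the $L^2+2$ statements fails with probability at most $2\exp(-\Omega_\gamma(k))$. This suffices for large $k$. ∎

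We now assemble pieces into clusters. For a subset $X$ of a union of disjoint pieces, let
$$Q(X)=2|X|^2-\sum_Y|X\cap Y|^2.$$
This counts each ordered pair of $X$, equal points included, once if it lies within a piece and twice otherwise. Hence deleting points never increases $Q$, and
$$\operatorname{cost}(X)\le Q(X)+\sum_Y\operatorname{ex}(X\cap Y).\tag{7}$$

**Lemma 5.4.** *Let $K\ge0$, and consider disjoint pieces with sizes in $\{h,2h,\dots,\ell h\}$. Suppose that for each $j\in[\ell]$ the pieces of size at most $jh$ have total size at most $Kjh$. Let $K'=K+2^\ell\ell!$. Then their union can be split into at most $K'$ clusters with*
$$\sum_XQ(X)\le\tfrac32K'(\ell h)^2.$$
*For fixed $\ell$, this takes polynomial time.*

*Proof.* **A special case.** Let $0=R_0<R_1<\dots<R_m=\ell h$ be multiples of $h$, and let $b$ be a positive multiple of $\ell!$. Suppose that for each $i\in[m]$ there are exactly $b(R_i-R_{i-1})/R_i$ pieces of size $R_i$, and that there are no other pieces. We fill $b$ clusters of capacity $\ell h$ so that
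$$\sum_{X,Y}|X\cap Y|^2\ge b(\ell h)^2/2.\tag{8}$$
This gives $\sum_XQ(X)\le\frac32b(\ell h)^2$.

Treat the sizes in decreasing order. When we reach $R=R_i$, the total free space is $bR$, and we must place $\beta b$ pieces, where $\beta=1-R_{i-1}/R$. Place them whole for as long as one remains and fits somewhere. Say that $\tau b$ pieces are placed in this way.

If $\tau<\beta$, every cluster now has free space less than $R$, and the average free space is $(1-\tau)R$. Take the $(\beta-\tau)b$ clusters with the most free space. Their average free space is at least $(1-\tau)R$. Fill each of them completely from a different unplaced piece. Then put the leftover points of these pieces into any free positions.

By convexity, in either case the pieces of size $R$ contribute to (8) at least
$$\begin{aligned}bR^2\big(\tau+(\beta-\tau)(1-\tau)^2\big)&\ge bR^2\big(\beta-2\tau(\beta-\tau)\big)\\&\ge bR^2\big(\beta-\beta^2/2\big)=\frac b2\big(R_i^2-R_{i-1}^2\big).\end{aligned}$$
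Summing over $i$ proves (8).

**The general case.** We may assume $K>0$. Let $\mu_j$ be the total size of the pieces of size $jh$, and let $M_j=\mu_1+\dots+\mu_j\le Kjh$, with $M_0=0$. Define
$$p_j=\frac{\mu_j}{Kjh-M_{j-1}}\in[0,1]\quad(j<\ell),\qquad p_\ell=1.$$
Let $J\subseteq[\ell]$ contain each $j$ independently with probability $p_j$. Let $\lambda_j(J)$ be the largest element of $J\cup\{0\}$ that is at most $j$. Then
$$\mathbb E[\lambda_j-\lambda_{j-1}]=p_j\,(j-\mathbb E\lambda_{j-1}).$$
Induction gives $Kh\,\mathbb E\lambda_j=M_j$ for $j<\ell$. Since $\lambda_\ell=\ell$, it follows that
$$Kh\,\mathbb E[\lambda_j-\lambda_{j-1}]\ge\mu_j\qquad\text{for all }j\in[\ell].\tag{9}$$

For each $J$ of positive probability, round $K\Pr[J]$ up to a multiple $b_J$ of $\ell!$. Then $\sum_Jb_J\le K'$. Consider the special case with $b=b_J$ and sizes $\{jh:j\in J\}$. It calls for pieces of size $jh$ whose total size is $b_Jh(\lambda_j(J)-\lambda_{j-1}(J))$. By (9), these demands add up over $J$ to at least $\mu_j$. So we can distribute our pieces among the sets $J$ and meet the remaining demand with dummy pieces. Apply the special case to each $J$, and then delete the dummy points. ∎

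*Proof of Theorem 1.2.* Draw the pieces, and suppose that the conclusions of Lemma 5.3 hold.

**Trimming.** Delete fewer than $h$ points from each piece to make its size a multiple of $h$, and drop empty pieces. By (c), the pieces of class $\ell$ that now have size at most $jh$ have total size at most $K_\ell jh+e_\ell$, where $e_\ell=2K_\ell h+\gamma n/L$.

In each class, discard pieces in increasing order of size until at least $e_\ell$ points have been discarded or no piece remains. If a piece of size at most $jh$ survives, then all discarded pieces of its class also had size at most $jh$. Hence the surviving pieces of class $\ell$ satisfy the hypothesis of Lemma 5.4 with $K=K_\ell$. For large $k$, the number of points outside the surviving pieces is at most
$$2\gamma n+Th+\sum_{\ell=1}^L(e_\ell+3s)=O\big(\gamma\log(1/\gamma)\big)\,n.$$

**Packing.** Apply Lemma 5.4 to each class. For large $k$ this creates at most $k+L2^LL!\le(1+\gamma)k$ clusters. A set $S$ of class $\ell$ has $\ell h\le|S|+h$. Also $Lh=O(s)$ and $k\,\mathbb E|S|=n$. Thus
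$$\sum_XQ(X)\le\tfrac32k\,\mathbb E(|S|+h)^2+\tfrac32\gamma k(Lh)^2=\tfrac32k\,\mathbb E|S|^2+O(\gamma ns).$$
By (7), (b), (4) and Lemma 5.2, the total cost of these clusters is at most
$$\begin{aligned}\tfrac32k\,\mathbb E|S|^2+k\,\mathbb E\operatorname{ex}(S)+O(\gamma ns)&\le\tfrac32\big(k\,\mathbb E\operatorname{cost}(S)+n\big)+O(\gamma ns)\\&\le\tfrac32\mathsf{OPT}+O(\gamma ns).\end{aligned}$$
The last step uses $n\le\gamma ns$.

Fact 5.1 and (3) now give a partition into $k$ clusters of cost at most $\big(3/2+O(\gamma\log(1/\gamma))\big)\mathsf{OPT}$. Taking $\gamma$ small enough proves the first statement.

**Bounded degree.** Only Lemma 5.2 takes superpolynomial time. Consider the $\{1,2\}$-metric of a graph of maximum degree $\Delta$.

If $s>\Delta/\gamma$, every partition costs at least $2n(s-1)-n\Delta\ge(2-3\gamma)ns$. A balanced partition costs at most $2ns$, so it is a $3/2$-approximation.

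Otherwise there are only $n^{O(\Delta/\gamma)}$ nonempty sets $S$ of size at most $3s$. Minimize $\sum_Sx_S\operatorname{cost}(S)$ subject to $x\ge0$, $\sum_Sx_S=k$, and $\sum_{S\ni v}x_S=1$ for every $v$. An optimal partition is feasible, so the distribution $x/k$ has the properties in Lemma 5.2. ∎
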